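\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{sp}

\title{Optimal Reward Guarantees for Logit-Bias Adaptation of Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A frozen language model can be steered by adding one fixed vector to its logits. Cohen et al.\ proved that if this vector is within $\eps$ of the optimal KL-regularized correction at every prefix, then over $T$ tokens the expected reward rises by at least a variance term minus a cost of order $\eps\sqrt T$. We keep their variance term and determine the best possible cost. At fixed temperature and small $T\eps^2$ it has order $T\eps^2\min\{T,\log(1/(T\eps^2))\}$, the square of the earlier cost up to a logarithm. Our upper and lower bounds match up to absolute constants for every horizon, temperature, reward range and $\eps\le1$, and we find the leading constant for long horizons. For binary rewards the optimal cost has order $\eps^2\sqrt T+\eps^3T$, so the guarantee lasts until $T\asymp\eps^{-3}$ instead of $T\asymp\eps^{-2}$. If the error is controlled only on average, the optimal cost has order $(T\eps^2)^{2/3}$.
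\end{abstract}

\section{Introduction}

Many inference interfaces accept a logit bias even when they expose neither weights nor gradients. Cohen et al.~\cite{cohen} proposed to learn such a bias $\delta$ from rollouts, and supported the method with the following result \cite[Theorem ``Reward gap'']{cohen}. Let rewards lie in $[0,R]$, let $V_0$ be their expected variance under the base model $p_0$, and let $\tau$ be the KL coefficient. If $\delta$ is within Euclidean distance $\eps$ of the ideal logit correction at every prefix, then the expected reward $J$ satisfies
\begin{equation}\label{eq:old}
J(p_\delta)-J(p_0)\ \ge\ \frac{V_0}{R}\bigl(1-e^{-R/\tau}\bigr)-R\,\eps\sqrt{T/8}.
\end{equation}
To our knowledge this remains the best guarantee for the problem.

\begin{center}
\textit{How much of the guaranteed gain can an approximate logit bias actually lose?}
\end{center}

We answer this by finding the smallest second term for which \eqref{eq:old} stays true. Table~\ref{tab:rates} lists the rates.

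\begin{table}[h]
\centering
\caption{Order of the second term of \eqref{eq:old}, for fixed $R,\tau$ and small errors. The last three rows have matching lower bounds.}
\label{tab:rates}
\begin{tabular}{llll}
\toprule
Result & Error bounded & Reward & Cost\\
\midrule
Cohen et al.~\cite{cohen} & at every prefix & bounded & $\eps\sqrt T$\\
\midrule
Theorem~\ref{thm:main} & at every prefix & bounded & $T\eps^2\min\{T,\log(1/(T\eps^2))\}$\\
Theorem~\ref{thm:binary} & at every prefix & binary & $\eps^2\sqrt T+\eps^3T$\\
Theorem~\ref{thm:avg} & on average & bounded & $(T\eps^2)^{2/3}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
First, we determine the optimal cost for bounded rewards, jointly in $\eps,T,R$ and $\tau$. Second, we do so for binary rewards at fixed temperature. There the reward lost relative to the KL-regularized optimum is $O(\eps)$, with no factor of $T$, throughout the range where \eqref{eq:old} is informative. Third, we treat errors that are small only on average, and obtain a condition for beating the base model that is optimal up to an absolute constant. All upper bounds use a weaker approximation hypothesis than \eqref{eq:old}. The lower bounds in Theorems~\ref{thm:main} and~\ref{thm:binary} hold under the original one.

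\section{Related work}

\paragraph{Steering a frozen model.}
The setting, the factorization hypothesis and the variance term are due to Cohen et al.~\cite{cohen}. Entesari et al.~\cite{entesari} study position-specific steering vectors applied before the logits. Cai et al.~\cite{cai} compute the optimal token correction for binary rewards and give a sufficient condition for it to have a component shared across contexts. Our Lemma~\ref{lem:rigid} concerns the converse: what a nearly context-independent correction forces on a binary reward.

\paragraph{Accumulation of per-token errors.}
Wu and Xu~\cite{wu} bound one-step divergences and reward changes by the span of a logit error. Zhu and Lu~\cite{zhu} and Rohatgi et al.~\cite{rohatgi} study how value errors accumulate in guided decoding. Foster et al.~\cite{foster} give variance-dependent regret bounds in terms of Hellinger distance. Such results compare an approximate policy with its target. For general bounded rewards, that comparison alone cannot improve the order $\eps\sqrt T$ (Section~\ref{sec:discussion}).

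\paragraph{Bounded range and exponential tilting.}
A span bound on logit errors is the bounded-range condition of differential privacy~\cite{durfee,dong}. The moment bound in Lemma~\ref{lem:lr} is due to Cesar and Rogers~\cite{cesar}, and its conversion to a bound on events follows Bun and Steinke~\cite{bun}. Mroueh~\cite{mroueh} uses the Donsker--Varadhan inequality to bound alignment gains from above; we apply the same tool around the tilted law. Pinelis~\cite{pinelis} gives exact upper bounds on truncated-tilted means. Lemma~\ref{lem:tilt} adds a second-order term to the differential inequality of~\cite{cohen}.

\section{Preliminaries}

A prompt $x\sim\rho$ is followed by $T$ tokens from a finite vocabulary $\V$. A \emph{prefix} $h$ consists of the prompt and the tokens produced so far, and $hy$ is its extension by $y$. The base model $\pi_0(y\mid h)$ is strictly positive. A bias $\delta\in\mathbb R^{\V}$ defines $\pi_\delta(y\mid h)\propto\pi_0(y\mid h)e^{\delta(y)}$. The two trajectory laws are $p_0$ and $p_\delta$. For a terminal reward $r\in[0,R]$, let $J(q)=\E_x\E_q r$ and $V_0=\E_x\Var_{p_0}(r)$. An \emph{instance} is a choice of $\V,\rho,\pi_0,r$ and $\delta$.

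\paragraph{KL-regularized optimum.}
For each prompt, $\E_qr-\tau\KL(q\|p_0)$ is maximized by $p^\star_\tau\propto p_0e^{r/\tau}$. With the log soft value $v(h)=\log\E_{p_0}[e^{r/\tau}\mid h]$, its conditionals are $\pi^\star_\tau(y\mid h)=\pi_0(y\mid h)e^{v(hy)-v(h)}$. Hence
\begin{equation}\label{eq:error}
\pi_\delta(y\mid h)\propto\pi^\star_\tau(y\mid h)\,e^{g_h(y)},\qquad g_h(y):=\delta(y)-v(hy).
\end{equation}

\paragraph{Parameters and deficit.}
For $\eps>0$ we write
\[
\beta=R/\tau,\qquad a=1-e^{-\beta},\qquad A=(e^\beta-1)^2,\qquad \kappa=T\eps^2/4.
\]
The \emph{deficit} $D$ of an instance is defined by
\[
J(p_\delta)-J(p_0)=\frac{V_0}{R}\bigl(1-e^{-R/\tau}\bigr)-R\,D .
\]
Thus \eqref{eq:old} says that $D\le\sqrt{\kappa/2}$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

\section{Method}\label{sec:method}

The proof of \eqref{eq:old} bounds two quantities separately: the gain of $p^\star_\tau$ over $p_0$, and the loss of $p_\delta$ relative to $p^\star_\tau$. We bound them together.

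Here and in all proofs, rescale so that $R=1$ and $\tau=1/\beta$. For a fixed prompt $x$, put
\[
P=p^\star_\tau(\cdot\mid x),\quad Q=p_\delta(\cdot\mid x),\quad L=Q/P,\quad W=\Var_{p_0}(r),\quad D_x=aW-\E_Qr+\E_{p_0}r,
\]
so that $D=\E_xD_x$. Let $X=v(x)/\beta-r\in[-1,1]$. Since $p_0=e^{\beta X}P$ and $W=\Var_{p_0}(X)$,
\begin{equation}\label{eq:identity}
D_x=\E_P[X(L-1)]-\Sigma,\qquad
\Sigma:=\E_Pr-\E_{p_0}r-aW=\E_PH(X)+a(\E_{p_0}X)^2,
\end{equation}
where $H(z)=z(e^{\beta z}-1)-az^2e^{\beta z}$.

The quantity $\Sigma$ is the slack in the first term of \eqref{eq:old}. We will see that $H(z)$ is at least a multiple of $z^2$ except near $z=1$. Away from that point, $\Sigma$ therefore absorbs the loss up to a term quadratic in $L-1$. The event $X\approx1$ adds a multiple of its squared probability to $\Sigma$, and a tail bound on $L$ limits how much more often it can occur under $Q$.

\section{Theoretical Analysis}

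We state the hypotheses and then the results. Proofs are in Appendix~\ref{app:proofs}.

\subsection{Approximate factorization}

Let $\spn(g)=\max_yg(y)-\min_yg(y)$.

\begin{definition}[Factorization conditions]
With $h$ ranging over prefixes of fewer than $T$ tokens, an instance satisfies
\begin{itemize}
\item[] \textup{(Euc)} if $\min_{s\in\mathbb R}\|g_h-s\one\|_2\le\eps$ for all $h$;
\item[] \textup{(Unif)} if $\spn(g_h)\le\sqrt2\,\eps$ for all $h$;
\item[] \textup{(Avg)} if $\E_x\E_{Y\sim p_\delta}\bigl[\frac1T\sum_{t=1}^T\spn(g_{(x,Y_{1:t-1})})^2\bigr]\le2\eps^2$.
\end{itemize}
\end{definition}

Condition (Euc) is the hypothesis of~\cite{cohen}, and (Euc) $\Rightarrow$ (Unif) $\Rightarrow$ (Avg). The least $\eps$ in (Euc) can exceed the least $\eps$ in (Unif) by a factor of order $\sqrt{|\V|}$.

The estimator of~\cite{cohen} targets $\delta_{\rm avg}(y)=\log\E_he^{v(hy)}$, where $h$ is a random base-model prefix. If some $\delta$ satisfies (Unif), averaging $e^{v(hy)}\le e^{\delta(y)-\delta(y')+\sqrt2\eps}e^{v(hy')}$ over $h$ gives $\spn(\delta_{\rm avg}-\delta)\le\sqrt2\eps$. Our upper bounds then apply to $\delta_{\rm avg}$ with $2\eps$ in place of $\eps$.

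\subsection{Optimal reward gap bound}

\begin{theorem}[Optimal reward gap]\label{thm:main}
Let
\[
M=\min\Bigl\{T,\ \log\Bigl(e+\frac{A^2}{\kappa}\Bigr)\Bigr\},\qquad
\Psi=\min\Bigl\{1,\ \sqrt\kappa,\ \frac\kappa\beta+\frac{\kappa M}{A}\Bigr\}.
\]
\begin{enumerate}
\item[(i)] Under \textup{(Unif)},
\[
J(p_\delta)-J(p_0)\ \ge\ \frac{V_0}{R}\bigl(1-e^{-R/\tau}\bigr)-C\,R\,\Psi .
\]
\item[(ii)] For all $T,R,\tau$ and $\eps\le1$, some instance satisfying \textup{(Euc)} has $D\ge c\Psi$.
\item[(iii)] Fix $\beta$. Under either \textup{(Euc)} or \textup{(Unif)}, the supremum of $D$ over all horizons and instances with a given $\kappa$ is
\[
(1+o(1))\,\frac{\kappa\log(1/\kappa)}{2(e^{\beta}-1)^2}\qquad\text{as }\kappa\to0.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{proof}

The term $\kappa/\beta$ is attained by rewards that vary so little that the error can reverse the effect of the tilt. The term $\kappa M/A$ is attained by rewards that are usually maximal and occasionally zero.

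\subsection{Binary rewards}

Correctness indicators are the primary setting of~\cite{cohen}. For them the dependence on the horizon changes.

\begin{theorem}[Binary rewards]\label{thm:binary}
Let $r$ take values in $\{0,R\}$ and put $\Xi=\eps^2\sqrt T+\eps^3T$.
\begin{enumerate}
\item[(i)] Under \textup{(Unif)} with $\eps\le a/17$,
\[
D\le\frac{39\,\Xi}{a^2}\qquad\text{and}\qquad J(p^\star_\tau)-J(p_\delta)\le R\Bigl(\eps+\frac{36\,\Xi}{a}\Bigr).
\]
\item[(ii)] For all $T,R,\tau$ and $\eps\le1$, some three-token instance with such a reward satisfies \textup{(Euc)} and has $D\ge c\min\{1,\Xi/(1+A)\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:binary}.
\end{proof}

The right side of \eqref{eq:old} is positive only if $T\eps^2<1/2$. In that range $\Xi\le2\eps$, so the loss in (i) is $O(R\eps/a)$ for every $T$. At fixed $\beta$ and as $\eps\to0$, the worst-case deficit tends to zero exactly when $T\eps^3\to0$.

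\subsection{Errors that are small on average}

\begin{theorem}[Average error]\label{thm:avg}
Under \textup{(Avg)}, for every $\lambda\in(0,\beta]$,
\begin{equation}\label{eq:family}
J(p_\delta)-J(p_0)\ \ge\ \frac{V_0}{R}\Bigl(1-e^{-\beta}\,\frac{e^\lambda-1}{\lambda}\Bigr)-\frac{R\kappa}{\lambda}.
\end{equation}
Moreover $D\le2(\kappa^2/A)^{1/3}+(1+2/\beta)\kappa$. Conversely, if $T\ge2$ and $\kappa$ is small enough in terms of $\beta$, some three-token instance satisfying \textup{(Avg)} has $D\ge\frac1{11}(\kappa^2/A)^{1/3}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:avg}.
\end{proof}

The explicit bound \eqref{eq:family} is at least as strong as \eqref{eq:old} whenever the latter is positive. In that case $\lambda=\sqrt{8\kappa}$ is less than $\beta$, and $V_0\le R^2/4$ gives $D\le\lambda/8+\kappa/\lambda=\sqrt{\kappa/2}$.

\begin{corollary}[When the bias beats the base model]\label{cor:threshold}
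Under \textup{(Avg)}, $J(p_\delta)>J(p_0)$ whenever $\kappa<(\beta-a)V_0/R^2$. Conversely, there is an absolute constant $C_1$ such that, for all $\beta$, all $0<\sigma^2\le1/C_1$ and all large $T$, some instance satisfying \textup{(Euc)} with $\kappa=C_1(\beta-a)\sigma^2$ has $V_0/R^2\ge\sigma^2$ and $J(p_\delta)<J(p_0)$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:threshold}.
\end{proof}

By comparison, \eqref{eq:old} requires $\kappa<2a^2V_0^2/R^4$. The tolerated error budget is thus linear in the variance where it was previously quadratic.

\section{Discussion}\label{sec:discussion}

\paragraph{Where the improvement comes from.}
For general rewards, $J(p^\star_\tau)-J(p_\delta)$ can be of order $R\eps\sqrt T$; take $m=1$, $p=e^{-3}$ and $b=1$ in \eqref{eq:boost} below. Theorem~\ref{thm:main} shows that on such instances $p^\star_\tau$ gains correspondingly more than the variance term. For binary rewards the loss relative to $p^\star_\tau$ is itself smaller.

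\paragraph{Rigidity of binary rewards.}
Under (Unif) with small $\eps$, the conditional success probability is within $O(\eps/a)$ of $0$ or $1$ after every token. The error can create drift only inside these two narrow bands, which accounts for the additional factor $\eps$ in Theorem~\ref{thm:binary}.

\section{Limitations}

\paragraph{Strength of the hypothesis.}
Lemma~\ref{lem:rigid} shows that for small $\eps$, a binary reward satisfying (Unif), or the stronger (Euc), depends only on the last token. For realistic verifiers, (Avg) is the more plausible assumption.

\paragraph{Scope.}
We do not optimize the constants in Theorem~\ref{thm:main}(i)--(ii), and its lower bounds use up to $O(T^2)$ tokens. Theorem~\ref{thm:binary} is tight in $\eps$ and $T$, but its two bounds differ in their dependence on $\beta$. Like \eqref{eq:old}, our results concern sampling and bounded rewards, and they do not address the sample complexity of learning $\delta$.

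\section{Conclusion}

The cost $\eps\sqrt T$ in the logit-bias guarantee can be replaced by essentially its square, and by $\eps^2\sqrt T+\eps^3T$ for binary rewards. Neither rate can be improved. A natural next step is to learn, from finitely many rollouts, a bias with small average error.

\appendix
\section{Proofs}\label{app:proofs}

Appendices~\ref{app:lr}--\ref{app:design} develop the tools, and the remaining subsections prove the stated results. We use the notation of Section~\ref{sec:method} and put $\gamma=1-a/\beta$. From $\tanh(\beta/2)\le\beta/2$ and from concavity, respectively,
\begin{equation}\label{eq:elem}
\frac a2\le\frac{\beta}{\beta+2}\le\gamma,\qquad\qquad 1-e^{-\beta z}\ge az\quad(0\le z\le1).
\end{equation}

\subsection{Likelihood-ratio bounds}\label{app:lr}

\begin{lemma}\label{lem:lr}
Under \textup{(Avg)}, $\E_x\KL(Q\|P)\le\kappa$. Under \textup{(Unif)}, every prompt satisfies $\KL(Q\|P)\le\kappa$ and $\E_QL^\lambda\le e^{\lambda(\lambda+1)\kappa}$ for $\lambda>0$. In that case, for every event $E$, $K>0$ and $\ell\ge1$,
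\begin{equation}\label{eq:event}
Q(E)-P(E)-KP(E)^2\le\frac{(e^t-1)^2}{4K}+\sqrt\kappa\,e^{-\ell},\qquad t:=\min\{\kappa+2\sqrt{\kappa\ell},\sqrt{8T\kappa}\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi(s)=\log\E_{\pi^\star_\tau(\cdot\mid h)}e^{sg_h}$. Its second derivative is a variance of $g_h$, so $\chi(s)-s^2\spn(g_h)^2/8$ is concave and vanishes at $0$. By \eqref{eq:error},
\[
\log\E_{\pi_\delta(\cdot\mid h)}(\pi_\delta/\pi^\star_\tau)^\lambda=\chi(1+\lambda)-(1+\lambda)\chi(1)\le\lambda(\lambda+1)\spn(g_h)^2/8 .
\]
Iterating over the $T$ steps gives the moment bound. Dividing by $\lambda$, letting $\lambda\downarrow0$ and using the chain rule gives the KL bounds.

Next, $Q(E)-e^tP(E)\le\E_Q(1-e^t/L)_+\le\E_Q(\log L-t)_+$. Each one-step ratio lies in $[e^{-\sqrt2\eps},e^{\sqrt2\eps}]$, so $\log L\le\sqrt{8T\kappa}$, and the last expectation is zero if $t=\sqrt{8T\kappa}$. Otherwise $z_+\le e^{\lambda z}/\lambda$ with $\lambda=\sqrt{\ell/\kappa}$ bounds it by $\sqrt\kappa e^{-\ell}$. Finally, $(e^t-1)p-Kp^2\le(e^t-1)^2/(4K)$ for all $p$.
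\end{proof}

\subsection{A second-order bound for exponential tilting}

\begin{lemma}\label{lem:tilt}
Let $a_s=1-e^{-s}$. Then $\Sigma\ge a^2W^2$, and for $0<\lambda\le\beta$,
\begin{equation}\label{eq:dv}
D_x\le We^{-\beta}\Bigl(\frac{e^\lambda-1}{\lambda}-1\Bigr)-a_{\beta-\lambda}^2W^2+\frac{\KL(Q\|P)}{\lambda}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $W>0$. Let $m_s$ and $W_s$ be the mean and variance of $r$ under the law proportional to $p_0e^{sr}$. Then $m_s'=W_s$, and $W_s'$ is the third central moment. Under this law,
\[
0\le\E\bigl[r\,(r-m_s-W_s/m_s)^2\bigr]=W_s'+m_sW_s-W_s^2/m_s .
\]
Since $W_s\le m_s(1-m_s)$, we have $m_s\le1-W_s$, and so $W_s'\ge-W_s+2W_s^2$. This first gives $W_s\ge We^{-s}$, and then $(e^sW_s)'\ge2W^2e^{-s}$. Hence $W_s\ge e^{-s}(W+2a_sW^2)$, and integrating,
\[
m_s-m_0\ge a_sW+a_s^2W^2\qquad(s\ge0).
\]
The case $s=\beta$ is the first claim. The Donsker--Varadhan inequality, $\E_Qf\le\log\E_Pe^f+\KL(Q\|P)$, with $f=-\lambda r$ gives $\lambda\E_Qr\ge\int_{\beta-\lambda}^\beta m_s\,ds-\KL(Q\|P)$. Inserting the bound on $m_s$ proves \eqref{eq:dv}.
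\end{proof}

\subsection{Constructing instances}\label{app:design}

We specify instances through their optimal policy. A \emph{design} consists of a reward, a bias, and a next-token kernel $\pi$ that is defined at every prefix and may have zero entries. Define
\begin{equation}\label{eq:design}
e^{-v(h)}=\E_\pi[e^{-\beta r}\mid h],\qquad \pi_0(y\mid h)=\pi(y\mid h)e^{v(h)-v(hy)},
\end{equation}
where the expectation continues $h$ according to $\pi$, and let $\pi_\delta\propto\pi_0e^\delta$. If $\pi>0$, this is an instance with log soft value $v$ and $\pi^\star_\tau=\pi$. Conversely, \eqref{eq:design} holds in every instance with $\pi=\pi^\star_\tau$.

All these quantities are continuous in $\pi$. Mixing $\pi$ with a small multiple of the uniform kernel therefore turns a design into an instance, and preserves strict inequalities on the errors, on $V_0$, on $J$ and on $D$. So it suffices to construct designs whose error is strictly below the allowed value.

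Suppose that $r\in\{0,b\}$ almost surely. Let $p,q,u$ be the probabilities of $r=0$ under $P,Q,p_0$. Then $u=pe^{\beta b}/(1-p+pe^{\beta b})\in[p,pe^{\beta b}]$, and so
\begin{equation}\label{eq:twoval}
D_x\ge\E_{p_0}r-\E_Qr\ge b\,(q-pe^{\beta b}).
\end{equation}
If $b=1$, then $u-p=au(1-p)$ and $1-u=(1-p)(1-au)$, which give
\begin{equation}\label{eq:bin}
D_x=au(1-u)+q-u=q-p-a^2u^2(1-p)\ \ge\ q-p-Ap^2 .
\end{equation}

Let $\B_\vartheta$ be the law of $T$ independent signs, each with log-odds $\vartheta$ in favor of $+1$. Their partial sums are $S_0=0,S_1,\dots,S_T$. The \emph{Euclidean error} of a design is $\max_h\min_s\|g_h-s\one\|_2$.

\begin{lemma}\label{lem:realize}
Let $0\le b_0<b_1\le1$, $\vartheta,k\in\mathbb R$ and $w>0$. There is a one-prompt design with Euclidean error at most $3w$ in which $r\in\{b_0,b_1\}$ almost surely and
\[
P(r=b_0)=\B_\vartheta(S_T\ge k),\qquad Q(r=b_0)\ge\B_{\vartheta+w}(S_T\ge k).
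\]
If $\beta b_0,\beta b_1\in[w/2,\beta-w/2]$, the error can be made at most $w/\sqrt2$.
\end{lemma}

\begin{proof}
Let $\bar r(s)=b_0$ for $s\ge k$ and $\bar r(s)=b_1$ otherwise. The function
$U(t,s)=-\log\E_{\B_\vartheta}e^{-\beta\bar r(s+S_{T-t})}$
takes values in $[\beta b_0,\beta b_1]$ and is nonincreasing in $s$.

Use tokens $(t,s,\xi)$ with $1\le t\le T$, $s\in\mathbb Z$, $|s|<t$ and $\xi=\pm1$. Such a token means that step $t$ moves from $s$ to $s+\xi$. A prefix is \emph{legal} if it lists the first steps of a walk started at $0$. At a legal prefix, $\pi$ chooses between the two legal continuations with log-odds $\vartheta$, and a legal trajectory earns $\bar r(S_T)$. At an illegal prefix, $\pi$ repeats the last token, and an illegal trajectory earns $\delta(y_T)/\beta$.

Set $\delta(t,s,\pm1)=U(t,s\pm1)+d_\pm$. The numbers $d_\pm$ may depend on $(t,s)$, and must satisfy $d_+-d_-=w$ and keep $\delta$ in $[0,\beta]$. Then $g_h$ vanishes on illegal continuations and equals $d_\pm$ on legal ones. By \eqref{eq:error}, the walk has law $\B_{\vartheta+w}$ under $Q$. Under the last hypothesis of the lemma, take $d_\pm=\pm w/2$. In general, if $w\le\beta/2$, take $(d_+,d_-)=(w,0)$ when $U(t,s+1)\le\beta/2$. Otherwise $U(t,s-1)>\beta/2$, and we take $(0,-w)$.

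If $w>\beta/2$, use instead the two tokens $\pm1$, with $P=\B_\vartheta$, $r=\bar r(S_T)$ and $\delta(\pm1)=\pm w/2$. The error is at most $(w+\beta)/\sqrt2\le3w$. Under $Q$, each step has conditional log-odds $\vartheta+w+U(t,s-1)-U(t,s+1)\ge\vartheta+w$, and a monotone coupling finishes the proof.
\end{proof}

\subsection{Upper bounds in Theorem~\ref{thm:main}}\label{app:upper}

We have $H(z)=z(e^{\beta z}-1)\bigl(1-az/(1-e^{-\beta z})\bigr)$. The function $s/(1-e^{-s})=\frac s2+\frac s2\coth\frac s2$ is increasing and convex. Moreover $az/(1-e^{-\beta z})$ equals $a/\beta$ at $z=0$ and $1$ at $z=1$. Therefore
\begin{equation}\label{eq:H}
H(z)\ge\gamma\,(1-z_+)\,z\,(e^{\beta z}-1)\ge0\qquad(z\le1).
\end{equation}
Put $\zeta=1-v(x)/\beta\in[0,1]$. Then
\begin{equation}\label{eq:zeta}
X=1-\zeta-r,\qquad \beta\zeta\ge1-e^{-\beta\zeta}=\E_{p_0}\bigl[1-e^{-\beta(1-r)}\bigr]\ge a\,\E_{p_0}[1-r].
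\end{equation}

\begin{proof}[Proof of part (i)]
Trivially $D_x\le5/4$. Since $\Sigma\ge0$, Pinsker's inequality gives $D_x\le\E_Pr-\E_Qr\le\sqrt{\kappa/2}$. If $\kappa\ge e^{-\beta/2}$, then \eqref{eq:dv} with $\lambda=\beta/2$ gives $D_x\le e^{-\beta/2}/(2\beta)+2\kappa/\beta\le3\kappa/\beta$. It remains to prove $D_x\le C(\kappa/\beta+\kappa M/A)$ when $\kappa<e^{-\beta/2}$. Let $\theta=1/(\beta+2)$ and $F=\{X>1-\theta\}$.

\medskip\noindent\emph{Step 1: outside $F$.}
We claim that for $z\le1-\theta$ and $L\ge0$,
\begin{equation}\label{eq:bulk}
z(L-1)-H(z)\le\frac{16(L-1)^2}{\gamma\beta}.
\end{equation}
On $[0,1-\theta]$, \eqref{eq:H} gives $H(z)\ge\gamma\beta z^2(1-z)(1+\beta z/2)$. The concave function $(1-z)(1+\beta z/2)$ is at least $1/4$ at both endpoints, so $H(z)\ge\gamma\beta z^2/4$. On $[-1/\beta,0]$, \eqref{eq:H} gives $H(z)\ge\gamma\beta z^2/2$. In both cases, completing the square proves \eqref{eq:bulk}.

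If $z=-s/\beta$ with $s>1$, then $a\le\beta$ shows that the left side of \eqref{eq:bulk} is at most $\frac s\beta\bigl((1+s)e^{-s}-L\bigr)$. This is negative for $L\ge3/4$. For $L<3/4$ it is at most $1/\beta\le16(L-1)^2/\beta$.

\medskip\noindent\emph{Step 2: the slack created by $F$.}
Let $u=p_0(F)\ge e^{\beta-1}P(F)$. On $F$ we have $1-r\ge X\ge1/2$. So \eqref{eq:zeta} gives $1-X\ge\zeta\ge au/(2\beta)$. By \eqref{eq:H} and \eqref{eq:elem},
\[
\E_P[H(X)\one_F]\ge\gamma\,\E_{p_0}\bigl[(1-X)X(1-e^{-\beta X})\one_F\bigr]\ge\frac{\gamma a^2u^2}{8\beta}.
\]
Let $\psi(s)=s-1+e^{-s}=s^2\int_0^1(1-z)e^{-sz}dz$. It is nonnegative, and $\psi(\beta/2)\ge\psi(\beta)/4=\beta\gamma/4$. Since $\E_{p_0}e^{-\beta X}=1$, we get $\beta\E_{p_0}X=\E_{p_0}\psi(\beta X)\ge u\beta\gamma/4$. Using $a/\beta+\gamma=1$ and $\gamma\ge a/2$,
\[
\E_P[H(X)\one_F]+a(\E_{p_0}X)^2\ge\frac{a\gamma u^2}{16}\ge\frac{a^2u^2}{32}\ge KP(F)^2,\qquad K:=\frac{A}{32e^2}.
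\]

\medskip\noindent\emph{Step 3: combining the two parts.}
Let $E=F\cap\{L>1\}$. Since $0<X\le1$ on $F$, \eqref{eq:identity} and Steps 1 and 2 give
\[
D_x\le\frac{16}{\gamma\beta}\,\E_P(L-1)^2+Q(E)-P(E)-KP(E)^2 .
\]
By Lemma~\ref{lem:lr}, $\E_P(L-1)^2\le e^{2\kappa}-1\le7\kappa$. Also $1/(\gamma\beta)\le(\beta+2)/\beta^2\le3/\beta+9/A$, as one sees by treating $\beta\ge1$ and $\beta<1$ separately.

Apply \eqref{eq:event} with $\ell=\log(e+A^2/\kappa)$. Since $A^2\le e^{4\beta}\le\kappa^{-8}$ and $\kappa<1$, we have $\kappa\ell\le C$. Thus $t\le3\sqrt{\kappa M}\le C$, and $(e^t-1)^2\le C\kappa M$. Finally $\sqrt\kappa e^{-\ell}\le\sqrt\kappa e^{-\ell/2}\le\kappa/A$. As $M\ge1$, the required bound follows. Averaging over prompts proves (i).
\end{proof}

\begin{proof}[Proof of the upper bound in (iii)]
Fix a small $\eta>0$ and now let $F=\{X>1-\eta\}$. By \eqref{eq:identity} and Lemma~\ref{lem:tilt},
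\[
\Sigma\ge\eta\,\E_PH(X)+(1-\eta)a^2W^2 .
\]
By \eqref{eq:H}, $H(z)/z^2$ is bounded below by a positive constant on $[-1,1-\eta]$. Completing the square gives $\E_P[(X(L-1)-\eta H(X))\one_{F^c}]\le O_{\beta,\eta}(\kappa)$.

If $F$ is nonempty, then $\zeta<\eta$, so $\E_{p_0}[1-r]\le\beta\eta/a$ by \eqref{eq:zeta}. Since $1-r>1-\eta$ on $F$,
\[
W\ge(1-\eta-\beta\eta/a)^2\,e^{\beta(1-\eta)}P(F).
\]
Hence $(1-\eta)a^2W^2\ge K_\eta P(F)^2$, where $K_\eta\to A$ as $\eta\to0$. Applying \eqref{eq:event} to $F\cap\{L>1\}$ with $\ell=\frac12\log(1/\kappa)$ gives
\[
D_x\le O_{\beta,\eta}(\kappa)+(1+o(1))\,\kappa\ell/K_\eta,
\]
uniformly over horizons and instances. Let $\kappa\to0$ and then $\eta\to0$.
\end{proof}

\subsection{Lower bounds in Theorem~\ref{thm:main}}\label{app:lower}

For $\vartheta\le0$, the inequality $\log\cosh z\le z^2/2$ gives
\begin{equation}\label{eq:walk}
\log\frac{\B_{\vartheta+w}}{\B_\vartheta}\ge\frac{wS_T}{2}-T\log\cosh\frac w2\ge\frac{wS_T}{2}-\frac{Tw^2}{8}.
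\end{equation}

\begin{proof}[Proof of part (ii)]
We use Lemma~\ref{lem:realize} with $b_0=0$, $b_1=b$ and $w=\eps/4$. Along the way we also show that one of these designs has
\begin{equation}\label{eq:harm}
J(p_0)-J(p_\delta)\ge c_1\min\{1,\sqrt\kappa,\kappa/\beta\}
\end{equation}
for an absolute constant $c_1>0$. For fixed $T$ and $\beta$, dividing $\kappa$ by $s\ge1$ divides $\Psi$ and the right side of \eqref{eq:harm} by at most $s$. We may therefore let $\kappa$ denote $Tw^2/8$ in this proof. After shrinking $w$ by a bounded factor, we may also assume that $\kappa\ge6$ or $\kappa\le1/16$.

\medskip\noindent\emph{Case $\kappa\ge6$.}
Take $\vartheta=-w$, $k=0$ and $b=\min\{1,\kappa/(4\beta)\}$. Then $q\ge1/2$, and
\[
p\le\E_{\B_{-w}}e^{wS_T/2}=\cosh(w/2)^{-T}\le e^{-\kappa/2},
\]
because $\log\cosh z\ge z^2/4$ on $[0,1]$. So $pe^{\beta b}\le e^{-\kappa/4}\le1/4$, and \eqref{eq:twoval} gives a loss of at least $b/4$. This proves \eqref{eq:harm}.

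To deduce $D\ge c\Psi$, note that $A\ge\beta^2$ and $M\le\log(e+A^2)\le C(1+\beta)$. If $\beta\le1$, then $b=1$. If $\beta>1$, then $M/A\le C/\beta$. In both cases $\Psi\le Cb$.

\medskip\noindent\emph{Case $\kappa\le1/16$.}
For an integer $1\le m\le T$, put $k=\sqrt{mT/8}$. A sum of $n$ fair signs has fourth moment at most $3n^2$. By the Paley--Zygmund inequality and symmetry, it is at least $\sqrt n/2$ with probability at least $3/32>e^{-3}$. Splitting the $T$ steps into $m$ blocks of length at least $T/(2m)$ gives $\B_0(S_T\ge k)\ge e^{-3m}$. By continuity, every $p\in(0,e^{-3m}]$ equals $\B_\vartheta(S_T\ge k)$ for some $\vartheta\le0$. For that design, \eqref{eq:walk} gives
\begin{equation}\label{eq:boost}
q\ge p\,e^{\sqrt{m\kappa}/2-\kappa}\ge p\,e^{\sqrt{m\kappa}/4}.
\end{equation}

First take $m=1$, $p=e^{-3}$ and $b=\min\{1,\sqrt\kappa/(8\beta)\}$. By \eqref{eq:twoval}, the loss is at least $bp\sqrt\kappa/8$. This proves \eqref{eq:harm}, and $D\ge c\min\{\sqrt\kappa,\kappa/\beta\}$.

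Next take $b=1$, $m=\lceil M/12\rceil$ and $p=\min\{e^{-3m},\sqrt{m\kappa}/(8A)\}$. By \eqref{eq:bin},
\[
D\ge p\sqrt{m\kappa}/8\ge c\min\{\sqrt\kappa\,e^{-M/4},\ \kappa M/A\}.
\]
If $A^2\le\kappa$, then $M\le2$. Otherwise $e^M\le4A^2/\kappa$, so $\kappa M/A\le2\sqrt\kappa Me^{-M/2}\le8\sqrt\kappa e^{-M/4}$. Either way $D\ge c\min\{\sqrt\kappa,\kappa M/A\}$. One of the two designs therefore has $D\ge c\Psi$.
\end{proof}

\begin{proof}[Proof of the lower bound in (iii)]
Let $\kappa$ be small, $\kappa'=\kappa(1-\kappa)$, $\ell=\frac12\log(1/\kappa)$ and $p=\sqrt{\kappa\ell}/A$. Let $z$ be the upper $p$-quantile of the standard normal law, so that $z\sim\sqrt{2\ell}$ as $\kappa\to0$. For large $T$, apply Lemma~\ref{lem:realize} with
\[
w=\sqrt{8\kappa'/T},\qquad\vartheta=0,\qquad k=z\sqrt T,\qquad b_0=1-b_1=w/(2\beta).
\]
The Euclidean error is at most $w/\sqrt2<\sqrt{4\kappa/T}$. By \eqref{eq:walk}, $Q(r=b_0)\ge P(r=b_0)e^{z\sqrt{2\kappa'}-\kappa'}$. As $T\to\infty$, the two rewards tend to $0$ and $1$, and $P(r=b_0)\to p$ by the central limit theorem. The deficit is a continuous function of the two rewards and the two probabilities. So \eqref{eq:bin} gives
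\[
\liminf_{T\to\infty}D\ge p\,(z\sqrt{2\kappa'}-\kappa')-Ap^2=(1+o(1))\,\kappa\ell/A.\qedhere
\]
\end{proof}

\subsection{Binary rewards (Theorem~\ref{thm:binary})}\label{app:binary}

Let $f(h)$ be the probability of reward $0$ when $h$ is continued by $\pi^\star_\tau$. By \eqref{eq:design},
\begin{equation}\label{eq:fail}
e^{-v(h)}=e^{-\beta}+af(h).
\end{equation}

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $r$ take values in $\{0,1\}$, and suppose $\spn(g_h)\le w<\beta/2$ for all $h$. Fix a prompt on which $r$ is not constant. Then there is $G\subset\V$ such that $r=\one\{y_T\in G\}$. Moreover, for all $h$, we have $f(hy)\le2w/a$ if $y\in G$, and $f(hy)\ge1-2w/a$ if $y\notin G$.
\end{lemma}

\begin{proof}
Let $h_0$ be a longest prefix whose completions do not all have the same reward. Then $v(h_0y)=\beta\one_G(y)$ for a nonempty proper subset $G$. Since $\spn(g_h-g_{h_0})\le2w$, we have $v(hy)-v(hy')\ge\beta-2w$ for all $h$, $y\in G$ and $y'\notin G$. As $0\le v\le\beta$, it follows that $v(hy)\ge\beta-2w>0$ and $v(hy')\le2w<\beta$. On complete trajectories $v=\beta r$, which identifies $r$. By \eqref{eq:fail} and convexity of the exponential,
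\[
f(hy)\le\frac{e^{2w}-1}{e^\beta-1}\le\frac{2w}{\beta}\le\frac{2w}a,\qquad 1-f(hy')\le\frac{1-e^{-2w}}{a}\le\frac{2w}a.\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (i)]
Prompts with constant reward contribute nothing, so fix any other prompt. Put $w=\sqrt2\eps\le a/12$, $\eta=2w/a\le1/6$ and $\omega=e^w-1\le1.05w\le1/8$. The process $f_t=f(x,Y_{1:t})$ is a $P$-martingale. By Lemma~\ref{lem:rigid}, it lies in $[0,\eta]\cup[1-\eta,1]$ for $t\ge1$.

\medskip\noindent\emph{Step 1: a concave potential.}
Let $\varphi(z)=z-z^2/(4\eta)$ on $[0,2\eta]$, $\varphi(z)=\eta$ on $[2\eta,1/2]$, and $\varphi(1-z)=\varphi(z)$. Then $0\le\varphi\le\eta$, $|\varphi'|\le1$ and $\varphi(0)=\varphi(1)=0$. For $z$ and $z+d$ in $[0,\eta]\cup[1-\eta,1]$, put
\[
\Gamma=\varphi(z)+\varphi'(z)d-\varphi(z+d).
\]
If the two points lie in the same interval, then $\Gamma=d^2/(4\eta)$. Otherwise $\varphi'(z)d\ge|d|/2$ and $|d|\ge4\eta$, so $\Gamma\ge|d|/4$. Let $\lambda=\min\{1,8\omega\sqrt T\}\in[8\omega,1]$. In both cases,
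\begin{equation}\label{eq:absorb}
2\omega|d|-\lambda\Gamma\le4\omega^2\eta/\lambda .
\end{equation}

\medskip\noindent\emph{Step 2: drift under $Q$.}
Let $\Phi(z)=z+\lambda\varphi(z)$, so that $|\Phi'|\le2$. At a prefix $h$ with at least one token, put $d=f(hy)-f(h)$. Since $\E_{\pi^\star_\tau}d=0$,
\[
|\E_{\pi_\delta}d|=\bigl|\E_{\pi_\delta}[(1-\pi^\star_\tau/\pi_\delta)d]\bigr|\le\omega\,\E_{\pi_\delta}|d| .
\]
With \eqref{eq:absorb}, this gives
\[
\E_{\pi_\delta}\Phi(f(hy))-\Phi(f(h))=\Phi'(f(h))\,\E_{\pi_\delta}d-\lambda\E_{\pi_\delta}\Gamma\le4\omega^2\eta/\lambda .
\]
We have $q=\E_Q\Phi(f_T)$. Summing over the steps after the first,
\[
q-\E_Qf_1\le\lambda\eta+4T\omega^2\eta/\lambda\le\eta\,(8.5\,\omega\sqrt T+4\omega^2T)\le36\,\Xi/a .
\]

\medskip\noindent\emph{Step 3: the first token.}
Since $f_1\in[0,1]$ has $P$-mean $p$, we have $\E_Qf_1-p\le\omega\E_P|f_1-p|\le2\omega p(1-p)\le\eps$. Hence $q-p\le\eps+36\Xi/a$. By \eqref{eq:bin} and $u\ge p$,
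\[
D_x\le(1-p)(2\omega p-a^2p^2)+\frac{36\,\Xi}a\le\frac{\omega^2}{a^2}+\frac{36\,\Xi}a\le\frac{39\,\Xi}{a^2},
\]
because $\omega^2\le3\eps^2\le3\Xi$. Average over prompts.
\end{proof}

\begin{proof}[Proof of part (ii)]
Put
\[
w=\frac\eps6,\quad \mu=\tanh\frac w2\ge\frac w3,\quad n=\min\Bigl\{\sqrt T,\frac1w\Bigr\},\quad c_0=\frac1{48(1+A)},\quad j=\min\Bigl\{\frac{c_0w}n,\frac1{4T\mu}\Bigr\}.
\]

\medskip\noindent\emph{Step 1: the design.}
Let $\V=\{+,-,\circ\}$, $r=\one\{y_T\ne\circ\}$ and $\delta=(\beta+3w,\ \beta,\ 4w)$. At a prefix without $\circ$, the kernel $\pi$ draws a sign with log-odds $-w$. If that sign would take the partial sum to a new maximum, it is replaced by $\circ$ with probability $j$. At a prefix containing $\circ$, the kernel repeats the last token.

Let $N=\max_{0\le t\le T}S_t$. Under $\B_{-w}$, Doob's $L^2$ inequality gives $\E N\le2\sqrt T$. Also $e^{wS_t}$ is a martingale, so $\E N\le\sum_{k\ge1}e^{-wk}\le1/w$. Thus $\E_{\B_{-w}}N\le2n$.

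The number of future new maxima is at most the maximum of the future partial sums, measured from the current position. So $f(h)\le2nj\le2c_0w$ at every prefix without $\circ$. At a prefix containing $\circ$, $f$ is the indicator that the last token is $\circ$. By \eqref{eq:fail}, $v(h\circ)=0$ and $0\le\beta-v(h\pm)\le2c_0w\sqrt A\le w$ for all $h$. Therefore
\[
g_h(+)\in[3w,4w],\qquad g_h(-)\in[0,w],\qquad g_h(\circ)=4w,
\]
and the Euclidean error is at most $\sqrt{33}\,w<\eps$.

\medskip\noindent\emph{Step 2: failure probabilities.}
Under $Q$ and before the first $\circ$, \eqref{eq:error} shows that the log-odds of $\{+,\circ\}$ against $-$ are at least $w$. It also shows that a move to a new maximum is replaced by $\circ$ with conditional probability at least $j$. Couple this process with a $\B_w$ walk that is stopped with probability $j$ at each new maximum. Use one shared uniform variable for each step and one for each positive level. Until it emits $\circ$, the first walk stays at or above the second, so it reaches each level no later. Hence
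\[
q\ge1-\E_{\B_w}(1-j)^N\ge j\,\E_{\B_w}N-\tfrac12j^2\,\E_{\B_w}N^2,\qquad p\le j\,\E_{\B_{-w}}N .
\]
By time reversal, $N-S_T$ under $\B_w$ has the law of $N$ under $\B_{-w}$. So $\E_{\B_w}N-\E_{\B_{-w}}N=T\mu$. Doob's inequality gives $\E_{\B_w}N^2\le2T^2\mu^2+8T$. Since $jT\mu\le1/4$ and $4j/\mu\le12c_0\le1/4$,
\[
q-p\ge jT\mu\,(1-jT\mu-4j/\mu)\ge\frac{jT\mu}2\ge\min\Bigl\{\frac{c_0w^2T}{6n},\frac18\Bigr\}.
\]
Finally, $Ap^2\le4Ac_0^2w^2\le c_0w^2/12$, which is at most half of this minimum. As $w^2T/n=\max\{w^2\sqrt T,w^3T\}$, the claim follows from \eqref{eq:bin}.
\end{proof}

\subsection{Average error (Theorem~\ref{thm:avg})}\label{app:avg}

\begin{proof}
Dropping the $W^2$ term in \eqref{eq:dv} and averaging with Lemma~\ref{lem:lr} gives \eqref{eq:family}. For $\lambda\le\min\{1,\beta/2\}$, we have $(e^\lambda-1)/\lambda\le1+\lambda$ and $a_{\beta-\lambda}\ge a/2$. Since $\lambda e^{-\beta}W-a^2W^2/4\le\lambda^2/A$, averaging \eqref{eq:dv} gives $D\le\lambda^2/A+\kappa/\lambda$. Take $\lambda=\min\{(A\kappa)^{1/3},1,\beta/2\}$.

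For the converse, let $p=(\kappa/(36A^2))^{1/3}$ and $w=6Ap$, so that $pw^2=\kappa$. Assume $\kappa$ is small enough that $p\le1/2$ and $w\le\min\{1,\beta\}$. Use three tokens $\mathtt 1,\mathtt m,\mathtt 0$ with
\[
\delta(\mathtt 1)=\beta,\qquad \delta(\mathtt m)=-\log\frac{1+e^{-\beta}}2,\qquad\delta(\mathtt 0)=w.
\]
Under $\pi$, the first token is $\mathtt m$ with probability $2p$ and $\mathtt 1$ otherwise. Afterwards $\pi$ repeats the last token, except that at $\mathtt m^{T-1}$ it chooses uniformly between $\mathtt 1$ and $\mathtt 0$. The reward is $\delta(y_T)/\beta$, except that $r(\mathtt m^{T-1}\mathtt 0)=0$.

By \eqref{eq:design}, $g_h=0$ unless $h=\mathtt m^{T-1}$, where $g_h=(0,0,w)$. The law $Q$ reaches this prefix with probability $2p$. The expected sum of squared spans is therefore $2\kappa$, below the value $8\kappa$ allowed by (Avg). The reward is almost surely $0$ or $1$, with $P(r=0)=p$ and $q=p(1+\tanh(w/2))\ge p+pw/3$. By \eqref{eq:bin},
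\[
D\ge pw/3-Ap^2=Ap^2=36^{-2/3}(\kappa^2/A)^{1/3}>\tfrac1{11}(\kappa^2/A)^{1/3}.\qedhere
\]
\end{proof}

\subsection{Improvement threshold (Corollary~\ref{cor:threshold})}\label{app:threshold}

\begin{proof}
The first claim is \eqref{eq:family} with $\lambda=\beta$.

For the second, take $C_1>\max\{10,10/c_1\}$, with $c_1$ from \eqref{eq:harm}. For large $T$ we have $\eps\le\min\{1,\beta\}$. The design giving \eqref{eq:harm} then has $w\le\beta/2$, so it uses the legal and illegal prefixes of Lemma~\ref{lem:realize}. Since $\beta-a=\beta\gamma\ge\beta a/2\ge a^2/2$ and $C_1\sigma^2\le1$, its loss is at least $c_1C_1\sigma^2a/2$.

Add two tokens that are always illegal, with biases $0$ and $\beta$. Add also a second prompt, of probability $5\sigma^2\le1/2$, on which every prefix containing a token is treated as illegal. On this prompt, choose $\pi$ so that the base model starts with each new token with probability $1/2$. The prompt then has zero error, reward variance $1/4$, and gain $u-p=au(1-p)\le a/2$. Altogether $V_0>\sigma^2$ and
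\[
J(p_\delta)-J(p_0)\le\tfrac52\sigma^2a-\tfrac14c_1C_1\sigma^2a<0.\qedhere
\]
\end{proof}

\end{document}
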